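\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[total={6.35in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eo}{\eta^{\mathrm{opt}}}
\newcommand{\Vo}{V^{\mathrm{opt}}}
\newcommand{\po}{\pi^{\mathrm{opt}}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{v}}}

\begin{document}

\title{\large\textbf{On the Overlap Needed to Estimate the\\ Maximal $t$-Year Survival Probability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value search estimates an optimal treatment regime by maximizing a weighted Kaplan--Meier estimate of $t$-year survival over linear rules. Its asymptotic theory, due to Jiang, Lu, Song and Davidian, requires the probabilities of both treatments to be bounded away from zero. We show that overlap is needed only along the optimal regime, and we determine how much. Let $\po(X)$ be the probability of receiving the treatment that the optimal regime recommends, and suppose that $E\{\psi(1/\po)/\po\}<\infty$ for a nondecreasing function $\psi$. If $\int_1^\infty dw/\{w\psi(w)\}$ converges, a penalized search estimates the maximal survival probability with the same normal limit as if the optimal regime were known. Other regimes may have infinite variance or be unidentified. The result covers the weighted and doubly robust Kaplan--Meier estimators, and the efficient cross-fitted estimator under covariate-dependent censoring. If the integral diverges and there are at least three covariates, no estimator is root-$n$ consistent at all such laws, although one would be if the optimal regime were known. In both cases the minimax rate with a known propensity score is $[n^{-1}\int_1^n dw/\{w\psi(w)\}]^{1/2}$.
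\end{abstract}

\section{Introduction}

In the care of patients with cancer or HIV infection, physicians avoid treatments that they expect to do harm. Some treatments are therefore almost never observed in some groups of patients, and this can mislead a search for the best regime. Consider a population in which half of the patients are frail and half are fit. Frail patients always receive treatment 0, and their $t$-year survival probability is $0.4$ under treatment 0 and $0.2$ under treatment 1. Fit patients are randomized equally, and their probabilities are $0.6$ and $0.8$. The optimal regime gives treatment 1 to the fit patients only. Its survival probability is $0.6$, and every patient follows it with probability at least one half. However, the weighted Kaplan--Meier estimator for the regime that gives everyone treatment 1 uses fit patients only, and converges to $0.8$. A search selects this regime, whose true survival probability is $0.5$. The data say enough about the optimal regime, and the failure is caused by a competitor. This leads us to ask whether overlap along the optimal regime suffices for inference, and how weak it may be.

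Building on the value search of \citet{Zhang}, \citet{Jiang} proposed inverse propensity score weighted and augmented Kaplan--Meier estimators for the survival function under a linear regime. Their Theorems 1 and 2 state that the maximized estimate of $t$-year survival is asymptotically normal, with the same limit as the estimate at the true optimal regime. They assume bounded covariates, a propensity score bounded away from 0 and 1, and second moments bounded over all regimes. Later work has relaxed other parts of the model. \citet{Bai} gave a locally efficient estimator under covariate-dependent censoring. \citet{Westling} allowed machine learning estimates of the nuisance functions for a fixed treatment, and \citet{Zhao} did so for the optimal linear regime. \citet{LC} showed that the regret of value search is $o_p(n^{-1/2})$ without a margin condition. Ties between optimal regimes are treated by \citet{LvdL} and \citet{Whitehouse}. These results on the optimal value require both treatments to be available to every patient.

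Weak overlap has been studied from two other directions. For a fixed treatment, it is known to slow estimation and to affect normal approximations \citep{KT,Dorn}. In policy learning, poorly supported regimes are discouraged by a penalty on the sample variance \citep{SJ} or on the average inverse propensity score \citep{WKS}. The work closest to ours is that of \citet{Jin}. Their pessimistic learner has regret of order $n^{-1/2}$, up to logarithmic factors, when the propensity score of the optimal regime alone is bounded below. A regret of that size is not negligible relative to the standard error, so the bound does not yield a limit distribution for the optimal value.

In this article we obtain the limit distribution, under a sharp moment condition at the optimal regime. For a known regime, a finite mean of the inverse propensity score suffices for root-$n$ inference. We find that this is not enough when the regime has to be learned. The moment must carry an extra factor $\psi$ with $\int_1^\infty dw/\{w\psi(w)\}<\infty$. Thus $\log w\,(\log\log w)^{1+\epsilon}$ is enough and $\log w\,\log\log w$ is not. Penalizing poorly supported regimes is the idea of the papers just cited. Our contributions are the equivalence of the penalized estimator to the one that knows the optimal regime, the integral test, and the matching lower bounds.

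Section~2 introduces the penalized search for the Kaplan--Meier estimators, and Section~3 adapts it to covariate-dependent censoring. Section~4 states the results and Section~5 discusses their limits. Regularity conditions and proofs are in the Appendix.

\section{Estimation of Optimal Treatment Regime with Limited Overlap}

\subsection{Notation and Assumption}

We observe $n$ independent copies of $O=(X,A,\tilde T,\delta)$. Here $X\in\mathbb R^p$ with $p$ fixed, $A\in\{0,1\}$, $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. Put $N(v)=I(\tilde T\le v,\delta=1)$ and $Y(v)=I(\tilde T\ge v)$. The potential survival times $T^*(0),T^*(1)$ are positive and satisfy $T=T^*(A)$. They are independent of $A$ given $X$, and of $C$ given $(A,X)$. The function $S_T(v|a,x)=P\{T^*(a)>v\mid X=x\}$ is continuous in $v$, with cumulative hazard $\Lambda_T$. The propensity score $\pi_a(x)=P(A=a\mid X=x)$ may be arbitrarily small or zero.

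The regimes are $g_\eta(x)=I(\eta^T\tilde x\ge0)$, where $\tilde x=(1,x^T)^T$ and $\|\eta\|=1$. Let $S^*(u;\eta)=E\,S_T\{u|g_\eta(X),X\}$, let $\eo$ maximize $S^*(t;\eta)$, and put $\Vo=S^*(t;\eo)$. Write $D(\eta)=\{x:g_\eta(x)\ne g_{\eo}(x)\}$. For the normal limit we need the optimal regime to be unique, in the following sense:
\begin{equation}\tag{U}\label{U}
0<\Vo<1,\quad\text{and}\quad S^*(t;\eta_l)\to\Vo\ \text{ implies }\ P\{X\in D(\eta_l)\}\to0 .
\end{equation}
By compactness, the implication holds if $\eo$ is unique and no hyperplane has positive probability.

Let $\hat w_a(x)=1/\hat\pi_a(x)\in[1,\infty]$ be the known or estimated inverse propensity score. Let $w_a(x)$ be its limit, which is $1/\pi_a(x)$ under a correct model. Define
\[
w_\eta=w_{g_\eta(X)}(X),\qquad W_\eta=I\{A=g_\eta(X)\}\,w_\eta,\qquad U_\eta=(1+W_\eta)\,w_\eta\,\psi(w_\eta),
\]
with $0\cdot\infty=0$, and with $U_\eta=\infty$ when $w_\eta=\infty$. Define $\hat w_\eta,\hat W_\eta,\hat U_\eta$ from $\hat w_a$ in the same way. Throughout, $\psi$ is a nondecreasing function on $[1,\infty)$ such that $\psi(1)=1$ and $\psi(w)/w^k$ is nonincreasing for some $k\ge0$. Our only overlap assumption is
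\begin{equation}\tag{O}\label{O}
E\,U_{\eo}<\infty .
\end{equation}
Put $\po=\pi_{g_{\eo}(X)}(X)$. Under a correct propensity score model, \eqref{O} says exactly that $E\{\psi(1/\po)/\po\}<\infty$. Finally, set
\[
J(y)=\int_1^y\frac{dw}{w\,\psi(w)},\qquad r_n=\{J(n)/n\}^{1/2}.
\]

\subsection{Estimation Procedure}

We keep the survival estimators of \citet{Jiang} and change only the search. In this section censoring is independent of all other variables. The conditional mean of $(N(v),Y(v))$ under treatment $a$ is then $h=(h_1,h_2)$, where
\[
h_1(v,a,x)=-\int_0^vP(C\ge s)\,dS_T(s|a,x),\qquad h_2(v,a,x)=P(C\ge v)\,S_T(v|a,x).
\]
Given a working estimate $\hat m=(\hat m_1,\hat m_2)$ of $h$, and writing $\Pn$ for the sample mean, let
\begin{align}
\hat H_\eta(v)&=\Pn\big[\hat m\{v,g_\eta(X),X\}+\hat W_\eta\{(N(v),Y(v))-\hat m(v,A,X)\}\big],\notag\\
\hat S(u;\eta)&=\prod_{v\le u}\big\{1-d\hat H_{\eta1}(v)/\hat H_{\eta2}(v)\big\}.\label{KM}
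\end{align}
With $\hat m=0$ this is their weighted estimator $\hat S_I$. When $\hat m$ is computed from a proportional hazards model for $T$ and the Kaplan--Meier estimator for $C$, it is their augmented estimator $\hat S_A$.

Let $\hat V(\eta)$ be $\hat S(t;\eta)$ truncated to $[0,1]$, or zero if $\hat S(t;\eta)$ is undefined. For any fixed $\lambda>0$, define
\begin{equation}\label{search}
\hat\eta\in\arg\max_{\|\eta\|=1}\big\{\hat V(\eta)-\lambda\,r_n\,\hk(\eta)^2\big\},\qquad \hk(\eta)=\Pn\hat U_\eta .
\end{equation}
We estimate $\Vo$ by $\hat V(\hat\eta)$, without subtracting the penalty. The two terms of $\hat U_\eta$ have different roles. The term $\hat W_\eta^2\psi(\hat w_\eta)$ detects large weights in the sample. The term $\hat w_\eta\psi(\hat w_\eta)$ detects patients whose recommended treatment is too rare to have been observed, such as the frail patients in the Introduction.

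\subsection{Computational Aspects}

The penalty requires two numbers for each patient, one for each treatment, and these are computed once. The criterion in \eqref{search} depends on $\eta$ only through $g_\eta(X_1),\dots,g_\eta(X_n)$. It therefore takes $O(n^p)$ values and has a maximizer. Enumeration and derivative-free optimizers apply to it as they do to the unpenalized criterion. A simple choice with $J(\infty)<\infty$ is $\psi(w)=\log^2(ew)$. The value of $\lambda$ does not affect the limit distribution.

\section{Estimation with Covariate-Dependent Censoring}

Now let $S_C(v|a,x)=P(C>v\mid A=a,X=x)$ depend on $(a,x)$, and take $w_a=1/\pi_a$. For a fixed regime, the uncentered efficient influence function \citep{Bai,Westling} is
\begin{gather*}
\varphi_\eta=S_T\{t|g_\eta(X),X\}+W_\eta R,\\
R=-\int_0^t\frac{S_T(t|A,X)}{S_T(v|A,X)\,S_C(v{-}|A,X)}\{dN(v)-Y(v)\,d\Lambda_T(v|A,X)\}.
\end{gather*}
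The ratio $S_T(t|\cdot)/S_T(v|\cdot)$ is read as the product integral of $1-d\Lambda_T$ over $(v,t]$. Split the sample into a fixed number of folds of nearly equal size. For a patient in a given fold, obtain $\hat\varphi_\eta$ and $\hat U_\eta$ from estimates of $\pi_a$, $S_T$ and $S_C$ computed on the other folds by any method. Let $\hat V(\eta)$ be $\Pn\hat\varphi_\eta$ truncated to $[0,1]$, or zero if undefined, and define $\hat\eta$ by \eqref{search}.

\section{Asymptotic Properties}

Theorems 1 and 2 concern the estimators of Sections 2 and 3. Theorem 3 shows that their overlap condition is sharp.

\begin{theorem}
Suppose that conditions B1--B3 in the Appendix hold, and that either the propensity score model is correct $(w_a=1/\pi_a)$ or the outcome model is correct (the limit $m$ of $\hat m$ equals $h$). For the estimator \eqref{KM}, as $n\to\infty$:
\begin{enumerate}
\item[(i.)] if $w_\eta<\infty$ almost surely and $EW_\eta^2<\infty$, then $\sqrt n\{\hat S(u;\eta)-S^*(u;\eta)\}$ converges weakly on $[0,t]$ to a centered Gaussian process, whose variance we denote by $\Sigma(u;\eta)$;
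\item[(ii.)] under \eqref{O}, both $\hat V(\hat\eta)-\Vo$ and $\Vo-S^*(t;\hat\eta)$ are $O_p(r_n)$;
\item[(iii.)] under \eqref{O}, \eqref{U} and $J(\infty)<\infty$, we have $\sqrt n\{\hat V(\hat\eta)-\hat S(t;\eo)\}=o_p(1)$, and hence
\[
\sqrt n\{\hat V(\hat\eta)-\Vo\}\to^d N\{0,\Sigma(t;\eo)\};
\]
\item[(iv.)] under the conditions of (iii.), $\Vo-S^*(t;\hat\eta)=o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{theorem}
Suppose that \eqref{O}, \eqref{U} and conditions C1--C3 in the Appendix hold, and that $J(\infty)<\infty$. For the estimator of Section 3, as $n\to\infty$:
\begin{enumerate}
\item[(i.)] $\sqrt n\{\hat V(\hat\eta)-\Vo\}\to^d N(0,\sigma^2)$, where $\sigma^2=\mathrm{var}(\varphi_{\eo})$;
\item[(ii.)] $\Pn\{\hat\varphi_{\hat\eta}-\hat V(\hat\eta)\}^2\to^p\sigma^2$;
\item[(iii.)] $\Vo-S^*(t;\hat\eta)=o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

For the lower bounds let $p\ge3$, let the propensity score be known to satisfy $\mathrm{logit}\,\pi_1(x)=x_3$, and fix an independent censoring law with $P(C\ge t)>0$. Let $\mathcal P_\psi$ consist of the laws with this propensity score and censoring law that satisfy \eqref{U} and
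\[
E\|X\|^2<\infty,\qquad \inf_\eta S^*(t;\eta)\ge\tfrac14,\qquad E\{\psi(1/\po)/\po\}\le2\psi(2)+1 .
\]

\begin{theorem}
The following hold for the model $\mathcal P_\psi$.
\begin{enumerate}
\item[(i.)] The minimax rate for estimating $\Vo$ is $r_n$. The estimator based on $\hat S_I$ and \eqref{search} has error $O_p(r_n)$ uniformly over $\mathcal P_\psi$, and there is $c>0$ such that, for all large $n$,
\[
\inf_{\tilde V_n}\sup_{P\in\mathcal P_\psi}P(|\tilde V_n-\Vo|\ge c\,r_n)\ge 0.45 .
\]
\item[(ii.)] If $J(\infty)=\infty$, then for every sequence of estimators $\tilde V_n$ there is a single law in $\mathcal P_\psi$, not depending on $n$, under which $\sqrt n(\tilde V_n-\Vo)$ is not bounded in probability.
\end{enumerate}
\end{theorem}

Every law in $\mathcal P_\psi$ satisfies B1--B3 (with $\hat m=0$), \eqref{O} and \eqref{U}. Root-$n$ estimation at every law in this model is therefore possible if and only if $J(\infty)<\infty$. In contrast, Theorem 1(i.) shows that $\hat S_I(t;\eo)$ is root-$n$ consistent and asymptotically normal for every $\psi$. The loss of rate in Table~\ref{tab} is thus the cost of not knowing the regime.

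\begin{table}[ht]
\centering
\caption{Estimation of $\Vo$ under a bound on $E\{\psi(1/\po)/\po\}$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Order of $\psi(w)$ & Minimax rate & Root-$n$ normal estimator\\
\hline
$1$ & $(\log n/n)^{1/2}$ & none\\
$\log w$ & $(\log\log n/n)^{1/2}$ & none\\
$\log w\,\log\log w$ & $(\log\log\log n/n)^{1/2}$ & none\\
$\log w\,(\log\log w)^{1+\epsilon}$ & $n^{-1/2}$ & $\hat V(\hat\eta)$\\
\hline
\end{tabular}
\end{table}

With bounded covariates and a logistic working model, as in \citet{Jiang}, the weights are bounded and \eqref{O} is automatic. The variance $\Sigma$ is then their $\Sigma_I$ or $\Sigma_A$. Theorem 1 also covers the example in the Introduction. For a logistic example, let $X$ have a multivariate Student distribution with finite variance, and let the logistic coefficient be a positive multiple of $\eo$, with nonzero slope. Then $\po\ge1/2$ and \eqref{O} holds, while $EW_\eta^2=\infty$ for every regime whose slope points in a different direction.

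\section{Discussion}

We have shown that inference for the maximal $t$-year survival probability needs overlap only along the optimal regime, and that an integral test decides how much. The logarithm has a simple source. The patients with weight about $w$ can form a power of $w$ many disjoint groups, any one of which a linear regime can single out. Choosing among them costs a factor $\log w$ in variance. Such choices can be nested at successive scales of $\log w$, and adding their costs produces $J$.

The normal limits hold at each fixed law, as do those of \citet{Jiang}. Condition \eqref{O} is a substantive assumption, since data cannot exclude a benefit from a treatment that is never given. We have not treated kernel smoothing of the criterion or regimes with several decision points, and the lower bound leaves the cases $p=1,2$ open. The paper contains no numerical study, and the choice of $\lambda$ in finite samples remains to be examined.

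\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorems}

For a function on $[0,t]$, let $\|\cdot\|_\infty$ be the supremum norm, and let $\vn{\cdot}$ be the supremum norm plus the total variation. We write $Pf$ for the integral over a new observation, with estimated quantities held fixed. The letter $K$ denotes constants. Statements about all $\eta$ refer to those with a finite penalty. Theorem 1 uses the following conditions.

\begin{enumerate}
\item[B1.] $C$ is independent of $\{X,A,T^*(0),T^*(1)\}$, and $c_0=P(C\ge t)\inf_\eta S^*(t;\eta)>0$.
\item[B2.] Either $\pi_a$ is known and $\hat w_a=w_a=1/\pi_a$, or $\hat\pi_a=\pi_a(\cdot\,;\hat\theta)$ is the maximum likelihood fit of a logistic model. In the second case $E\|X\|^2<\infty$, the population score equation has a unique root $\theta^*$, and $w_a=1/\pi_a(\cdot\,;\theta^*)$.
\item[B3.] There are a nonrandom $m$ and a Donsker class of centered functions $\phi_{v,a,x}$ such that $\sup_{v,a,x}|(\hat m-m)(v,a,x)-\Pn\phi_{v,a,x}|=o_p(n^{-1/2})$. The norms $\vn{m(\cdot,a,x)}$ and, with probability tending to one, $\vn{\hat m(\cdot,a,x)}$ are bounded by a constant. The first components are right-continuous and vanish at zero, and the second are left-continuous.
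\end{enumerate}

Under B2, concavity of the likelihood makes $\hat\theta$ consistent, and it is asymptotically linear by \citet[Theorem 5.23]{vdV}. Condition B3 is empty for $\hat S_I$. For $\hat S_A$ it follows by the delta method from the usual expansions of the Cox, Breslow and Kaplan--Meier estimators, which are listed in the Appendix of \citet{Jiang}. These hold under their condition A4 when the regressors of the hazard model are bounded functions of $(A,X)$. Condition B1 keeps the denominators in their condition A5 away from zero, and \eqref{U} makes explicit the uniqueness that their proof uses.

For Theorem 2, let $\hat\varphi^{\,a}$ be the estimated score of the regime that always gives treatment $a$. Let $\hat\beta_a(x)=|E(\hat\varphi^{\,a}\mid X=x)-S_T(t|a,x)|$, with the estimates held fixed, and put $\hat\beta_a(x)=0$ if $\hat w_a(x)=\infty$. We assume the following for each fold.

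\begin{enumerate}
\item[C1.] $\hat S_T$ and $\hat S_C$ are survival functions, and $S_C(t|a,x)$ and $\hat S_C(t|a,x)$ are at least $c_1>0$.
\item[C2.] $P(\hat\varphi_{\eo}-\varphi_{\eo})^2+P|\hat U_{\eo}-U_{\eo}|\to^p0$.
\item[C3.] $P\{\sqrt n\,\hat\beta_a(X)-\epsilon\,\hat w_a(X)\}_+\to^p0$ for $a=0,1$ and every $\epsilon>0$.
\end{enumerate}

Condition C2 asks for consistency along the optimal regime only. The function $\hat\beta_a$ is the familiar second-order remainder. Condition C3 is implied by the usual requirement $P\hat\beta_a=o_p(n^{-1/2})$; compare condition (B5) of \citet{Westling}. It permits larger errors where treatment $a$ is rare.

\subsection{Preliminary Lemmas}

Say that a class $\mathcal F$ is of type $(M,d)$ if $|f|\le M$ for $f\in\mathcal F$ and, for every probability measure $Q$ and $0<y\le1$, it is covered by $(e/y)^d$ balls of radius $yM$ in $L_2(Q)$. The class $\{g_\eta\}$ is a Vapnik--Chervonenkis class and is of this type \citep[Theorem 2.6.4]{VW}. So is any family $\{R(v,\cdot):v\le t\}$ with $\vn{R(\cdot,o)}\le M$ for all $o$, because it is a curve of length at most $M$ in $L_1(Q)$. The property is preserved by sums, by products, and by multiplication with a fixed bounded function. All classes below arise in these ways, with $d\ge1$ depending only on $p$.

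Lemma 1 is a version of the offset Rademacher bound of \citet{Liang}.

\begin{lemma}
If $\mathcal F$ is of type $(M,d)$, $0<\mu\le1/M$ and $0<y\le M$, then, with $K$ universal,
\[
E\sup_{f\in\mathcal F}\big\{|(\Pn-P)f|-\mu\Pn f^2\big\}_+\le K\Big\{\mu y^2+\frac{d\log(eM/y)}{n\mu}\Big\}.
\]
\end{lemma}

\begin{proof}
Add the zero function to $\mathcal F$ and treat the two signs separately. Put $\tilde f=\pm f-\mu f^2/2$. Then $|\tilde f|\le3|f|/2$, $|\tilde f_1-\tilde f_2|\le2|f_1-f_2|$, and
\[
\pm(\Pn-P)f-\mu\Pn f^2=(\Pn-P)\tilde f-\tfrac\mu2(\Pn+P)f^2 .
\]
By Jensen's inequality we may replace $P$ by the empirical measure of an independent sample. The quadratic term is unchanged when paired observations are exchanged. The expected supremum is therefore at most $2E\sup_f\{\Pn\varepsilon\tilde f-\frac\mu2\Pn f^2\}$, where the $\varepsilon_i$ are independent random signs.

Condition on the data. Take a $y$-net in $L_2(\Pn)$, with logarithmic size at most $Kd\log(eM/y)$, and let $f_0$ be the net point nearest to $f$. Since $\Pn f^2\ge\Pn f_0^2/2-y^2$,
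\[
\Pn\varepsilon\tilde f-\tfrac\mu2\Pn f^2\le\big(\Pn\varepsilon\tilde f_0-\tfrac\mu4\Pn f_0^2\big)+\Pn\varepsilon(\tilde f-\tilde f_0)+\tfrac\mu2y^2 .
\]
The first term has moment generating function at most one at the argument $2n\mu/9$. Its expected maximum over the net is thus at most $Kd\log(eM/y)/(n\mu)$. By Dudley's entropy bound \citep[Corollary 2.2.8]{VW}, the expected supremum of the second term is at most $Ky\{d\log(eM/y)/n\}^{1/2}$. The inequality between arithmetic and geometric means completes the proof.
\end{proof}

The next lemma is the main step. It bounds the weighted empirical process without any condition on its envelope. Related logarithmic factors occur in the ratio inequalities of \citet{GK}.

Let $w_0,w_1$ be nonrandom with values in $[1,\infty]$. Let $m(v,a,x)$, $h(v,a,x)$ and $R(v)=R(v,O)$ be any nonrandom real functions whose norms $\vn{\cdot}$ in $v$ are at most $B$, where $B\ge1$. Put $\kappa_n(\eta)=\Pn U_\eta$ and
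\begin{align*}
\Delta_\eta(v)&=\Pn\big[m\{v,g_\eta(X),X\}+W_\eta R(v)\big]-E\,h\{v,g_\eta(X),X\},\\
\beta_a(x)&=\sup_v\big|m(v,a,x)+w_a(x)E\{I(A=a)R(v)\mid X=x\}-h(v,a,x)\big|,
\end{align*}
with $\beta_a(x)=0$ if $w_a(x)=\infty$. Let $\mathcal B(\rho)=\sum_aE\{\beta_a(X)-\rho\,w_a(X)\}_+$.

\begin{lemma}
In the following statements, $K$ depends only on $(p,B,\psi)$. The constant $K_\epsilon$ and the required size of $n$ depend only on these and $\epsilon$.
\begin{enumerate}
\item[(a)] For large $n$ there is a random variable $\Xi\ge0$ with $E\Xi\le K$ such that, for all $\eta$,
\[
\|\Delta_\eta\|_\infty\le\mathcal B(r_n)+r_n\{K\kappa_n(\eta)+\Xi\}.
\]
\item[(b)] Let $J(\infty)<\infty$ and $0<\epsilon<1$. For large $n$ there is $\Xi\ge0$ with $E\Xi\le K\epsilon$ such that, for all $\eta,\eta'$,
\begin{align*}
\sqrt n\|\Delta_\eta-\Delta_{\eta'}\|_\infty\le{}&2\sqrt n\,\mathcal B(\epsilon/\sqrt n)+K\epsilon\{\kappa_n(\eta)+\kappa_n(\eta')\}\\
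&+K_\epsilon\Pn I(g_\eta\ne g_{\eta'})+\Xi .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho\in[1/n,1]$ and an integer $j_0\ge1$. Let $b_j=\exp(2^j)$ and $z_\eta=w_\eta\psi(w_\eta)$, so that $U_\eta=(1+W_\eta)z_\eta$. Define
\begin{align*}
f^{\rm low}_\eta&=m\{\cdot,g_\eta(X),X\}+W_\eta R\,I(\rho z_\eta\le1,\ w_\eta\le b_{j_0}),\\
f^j_\eta&=W_\eta R\,I(\rho z_\eta\le1,\ b_j<w_\eta\le b_{j+1}),\qquad j\ge j_0 .
\end{align*}
Only levels with $b_j<n$ and $\rho\psi(b_j)\le1$ contribute, and sums over $j$ are restricted to them. We have
\begin{align}
\Delta_\eta-(\Pn-P)f_\eta^{\rm low}={}&\Pn\{W_\eta R\,I(\rho z_\eta>1)\}+\sum_j(\Pn-P)f_\eta^j\notag\\
&+P\Big[f_\eta^{\rm low}+\sum_jf_\eta^j-h\{\cdot,g_\eta(X),X\}\Big].\label{split}
\end{align}
The first term on the right is at most $B\rho\,\Pn W_\eta z_\eta\le B\rho\kappa_n(\eta)$ in absolute value.

For the second term, apply Lemma 1 to the class $\{f^j_\eta(v)/B\}$, indexed by $\eta$ and $v$, with
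\[
\mu_j=\rho\psi(b_j),\qquad M_j=\min(b_{j+1},1/\mu_j),\qquad y_j^2=2^{-j}/\psi(b_j).
\]
Since $\psi(b_j)\le b_j^k$, we have $\log(eM_j/y_j)\le K2^j$. The levels are disjoint, so
\[
\sum_j\mu_j\Pn\{f_\eta^j(v)/B\}^2\le\rho\,\Pn W_\eta^2\psi(w_\eta)\le\rho\kappa_n(\eta).
\]
Thus the second term is bounded by $B\rho\kappa_n(\eta)$ plus a variable that does not depend on $(\eta,v)$ and has mean at most $K\sum_j[\rho2^{-j}+2^j/\{n\rho\psi(b_j)\}]$. Monotonicity of $\psi$ gives
\begin{equation}\label{condense}
J(b_{j+1})-J(b_j)\le 2^j/\psi(b_j)\le2\{J(b_j)-J(b_{j-1})\}.
\end{equation}

For the third term, condition on $X$. The conditional mean of the integrand is bounded by $\beta_{g_\eta(X)}(X)$ where $\rho z_\eta\le1$, and by $2B$ elsewhere. The term is therefore bounded by $\mathcal B(\rho)+2B\,P\min(1,\rho z_\eta)$. Apply Lemma 1 to $\{\min(1,\rho z_\eta)\}$ with $M=\mu=1$ and $y=n^{-1/2}$. It shows that $P\min(1,\rho z_\eta)$ is at most $2\rho\kappa_n(\eta)$ plus a variable free of $\eta$ with mean at most $K\log n/n$.

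Inserting these bounds in \eqref{split} gives, for all $\eta$,
\begin{gather}
\|\Delta_\eta-(\Pn-P)f_\eta^{\rm low}\|_\infty\le\mathcal B(\rho)+K\rho\kappa_n(\eta)+\Xi_0,\label{master}\\
E\Xi_0\le K\Big[\rho+\frac{\log n}{n}+\frac{\{J(n)-J(b_{j_0-1})\}_+}{n\rho}\Big].\notag
\end{gather}

For (a), take $\rho=r_n$ and $j_0=1$. Then $E\Xi_0\le Kr_n$. The functions $f_\eta^{\rm low}$ are bounded by a constant, so Lemma 1 with $\mu=n^{-1/2}$ and $y=1$ gives $E\sup_\eta\|(\Pn-P)f_\eta^{\rm low}\|_\infty\le Kn^{-1/2}\le Kr_n$.

For (b), take $\rho=\epsilon/\sqrt n$, and choose $j_0$ with $J(\infty)-J(b_{j_0-1})\le\epsilon^2$. Then $\sqrt nE\Xi_0\le K\epsilon$ for large $n$. The differences $f=f^{\rm low}_\eta(v)-f^{\rm low}_{\eta'}(v)$ are bounded by $M=2B(1+b_{j_0})$ and vanish where $g_\eta=g_{\eta'}$. Lemma 1 with $\mu=L/\sqrt n$ and $y=1/L$, where $L\ge1$, gives
\[
\sqrt n|(\Pn-P)f|\le LM^2\,\Pn I(g_\eta\ne g_{\eta'})+\Xi_1,\qquad E\Xi_1\le K\log(eML)/L .
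\]
Choose $L$ so that the last bound is at most $\epsilon$, and apply \eqref{master} to $\eta$ and $\eta'$.
\end{proof}

The last lemma analyzes the search. Write $\mathcal E(\eta)=\hat V(\eta)-S^*(t;\eta)$. Call a random sequence $\eta_n$ \emph{stable} if $\hk(\eta_n)=O_p(1)$ and $PI_{D(\eta_n)}\to^p0$. For such a sequence the Glivenko--Cantelli theorem gives $\Pn I_{D(\eta_n)}\to^p0$. Truncation then gives
\begin{equation}\label{ui}
\Pn\{\xi\,I_{D(\eta_n)}\}\to^p0\quad\text{for every fixed integrable }\xi\ge0 .
\end{equation}

\begin{lemma}
Suppose that
\begin{equation}\label{L1}
\hk(\eo)=O_p(1),\qquad \sup_\eta|\mathcal E(\eta)|/\hk(\eta)^{3/2}=O_p(r_n).
\end{equation}
Then $\hat V(\hat\eta)-\Vo$ and $\Vo-S^*(t;\hat\eta)$ are $O_p(r_n)$. Suppose also that $J(\infty)<\infty$, that \eqref{U} holds, and that every stable sequence satisfies
\begin{equation}\label{L2}
\mathcal E(\eta_n)-\mathcal E(\eo)=o_p(n^{-1/2}),\qquad \Pn\{\hat U_{\eo}I_{D(\eta_n)}\}=o_p(1).
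\end{equation}
Then $\Vo-S^*(t;\hat\eta)$ and $\hat V(\hat\eta)-\hat V(\eo)$ are $o_p(n^{-1/2})$, and $\Pn\{(\hat U_{\hat\eta}+\hat U_{\eo})I_{D(\hat\eta)}\}=o_p(1)$.
\end{lemma}

\begin{proof}
By the definition of $\hat\eta$,
\begin{equation}\label{basic}
\{\Vo-S^*(t;\hat\eta)\}+\lambda r_n\{\hk(\hat\eta)^2-\hk(\eo)^2\}\le\mathcal E(\hat\eta)-\mathcal E(\eo).
\end{equation}
The first term is nonnegative, so \eqref{L1} gives $\lambda\hk(\hat\eta)^2\le O_p(1)\{1+\hk(\hat\eta)^{3/2}\}$. Hence $\hk(\hat\eta)=O_p(1)$ and $\mathcal E(\hat\eta)=O_p(r_n)$. Substitution in \eqref{basic} proves the first assertion.

Under \eqref{U}, it follows that $\hat\eta$ is stable. Put $a_n=\Pn\{\hat U_{\hat\eta}I_{D(\hat\eta)}\}\ge0$. Since $\hat U_{\hat\eta}=\hat U_{\eo}$ outside $D(\hat\eta)$, \eqref{L2} gives $\hk(\hat\eta)-\hk(\eo)=a_n-o_p(1)$. Both penalties are $O_p(1)$ and at least one, so $\hk(\hat\eta)^2-\hk(\eo)^2\ge a_n-o_p(1)$. As $r_n$ is now of exact order $n^{-1/2}$, \eqref{basic} becomes
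\[
\{\Vo-S^*(t;\hat\eta)\}+\lambda r_na_n\le o_p(n^{-1/2}).
\]
Both terms on the left are nonnegative, so both are $o_p(n^{-1/2})$. Together with \eqref{L2} this proves the remaining assertions.
\end{proof}

\subsection{Proof of Theorem 1}

Let $R=(N,Y)-m(\cdot,A,X)$, $F_\eta=m\{\cdot,g_\eta(X),X\}+W_\eta R$ and $H_\eta=E\,h\{\cdot,g_\eta(X),X\}$. Let $\hat F_\eta$ be the summand of $\hat H_\eta$, and put $\hat\Delta_\eta=\hat H_\eta-H_\eta$. We apply Lemma 2 to each of the two components. Since $E\{I(A=a)R\mid X\}=\pi_a(h-m)$, the conditional bias is $(\pi_aw_a-1)(h-m)$ wherever $w_a<\infty$. It vanishes if either model is correct, so $\mathcal B=0$.

\medskip\noindent\emph{Step 1: estimated nuisance parameters.}
Let $\xi=\|\tilde X\|$ in the logistic case, and $\xi=1$ if $\pi_a$ is known. In the logistic case,
\[
|\log\hat w_a(X_i)-\log w_a(X_i)|\le\|\hat\theta-\theta^*\|\,\xi_i .
\]
This is $o_p(1)$ uniformly in $i$, because $E\xi^2<\infty$. By the growth condition on $\psi$, the ratio $\hat U_\eta/U_\eta$ tends to one in probability, uniformly over $\eta$ and the sample. Hence \eqref{O} and \eqref{ui} give the first part of \eqref{L1} and the second part of \eqref{L2}.

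By B3 we also have, uniformly in $\eta$ and $i$,
\[
\|\hat F_{\eta i}-F_{\eta i}\|_\infty\le O_p(n^{-1/2})(1+W_{\eta i})\,\xi_i .
\]
Moreover $\Pn(1+W_\eta)^2\le2\kappa_n(\eta)$. By the Cauchy--Schwarz inequality, $\|\Pn(\hat F_\eta-F_\eta)\|_\infty\le O_p(n^{-1/2})\kappa_n(\eta)^{1/2}$. The values of $\Pn(\hat F_\eta-F_\eta)$ at $\eta$ and at $\eo$ differ by at most
\[
O_p(n^{-1/2})\{\kappa_n(\eta)+\kappa_n(\eo)\}^{1/2}\{\Pn\xi^2I_{D(\eta)}\}^{1/2}.
\]
Combine these bounds with Lemma 2 and \eqref{ui}, letting $\epsilon$ decrease to zero in part (b). We obtain
\begin{equation}\label{Delta}
\sup_\eta\|\hat\Delta_\eta\|_\infty/\hk(\eta)=O_p(r_n),\qquad \|\hat\Delta_{\eta_n}-\hat\Delta_{\eo}\|_\infty=o_p(n^{-1/2}).
\end{equation}
The second statement holds for stable $\eta_n$, under \eqref{O} and $J(\infty)<\infty$.

Finally, $\vn{\hat F_{\eta i}}\le K(1+\hat W_{\eta i})$ for all $\eta$ and $i$, with probability tending to one. The Cauchy--Schwarz inequality therefore gives, for all $\eta$ and for stable $\eta_n$ respectively,
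\begin{equation}\label{var}
\vn{\hat H_\eta}\le K\hk(\eta)^{1/2},\qquad \vn{\hat H_{\eta_n}-\hat H_{\eo}}+\vn{H_{\eta_n}-H_{\eo}}=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 2: the bound \eqref{L1}.}
Let $\Lambda_\eta=-\log S^*(\cdot\,;\eta)$, which is continuous and uniformly bounded. By B1, $H_{\eta2}\ge c_0$ and $dH_{\eta1}=H_{\eta2}\,d\Lambda_\eta$. Put
\[
Z_\eta=\hat\Delta_{\eta1}-\int_0^\cdot\hat\Delta_{\eta2}\,d\Lambda_\eta,\qquad \hat\Lambda_\eta=\int_0^\cdot\frac{d\hat H_{\eta1}}{\hat H_{\eta2}},\qquad \zeta_\eta=\hk(\eta)^{1/2}\|\hat\Delta_\eta\|_\infty .
\]
We shall use the integration by parts bound $\|\int_0^\cdot Q\,dZ\|_\infty\le2\vn{Q}\|Z\|_\infty$.

Suppose first that $\zeta_\eta\le c_0/8$. Then $\hat H_{\eta2}\ge c_0/2$ and $\hat\Lambda_\eta-\Lambda_\eta=\int dZ_\eta/\hat H_{\eta2}$. By \eqref{var}, $\|\hat\Lambda_\eta-\Lambda_\eta\|_\infty\le K\zeta_\eta$. Because $H_{\eta1}$ is continuous, the jumps of $\hat\Lambda_\eta$ have size at most $4\|\hat\Delta_\eta\|_\infty/c_0\le1/2$. Its total variation is at most $K\hk(\eta)^{1/2}$, so its squared jumps sum to at most $K\zeta_\eta$. Hence $|\log\hat S(t;\eta)+\hat\Lambda_\eta(t)|\le K\zeta_\eta$, and $|\mathcal E(\eta)|\le K\zeta_\eta$.

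If $\zeta_\eta>c_0/8$, the last bound holds because $|\mathcal E(\eta)|\le1$. Now \eqref{Delta} gives \eqref{L1}, and Lemma 3 proves (ii.).

\medskip\noindent\emph{Step 3: the bound \eqref{L2}.}
Assume the conditions of (iii.), and let $\eta_n$ be stable. By Step 2 and $0<\Vo<1$, the truncation in $\hat V$ is inactive at $\eta_n$ and $\eo$ with probability tending to one. At these two regimes, Duhamel's equation \citep{GJ} gives
\[
\mathcal E(\eta)=-\int_0^tQ_\eta\,dZ_\eta,\qquad Q_\eta(v)=\frac{\hat S(v{-};\eta)\,S^*(t;\eta)}{S^*(v;\eta)\,\hat H_{\eta2}(v)} .
\]
Products, integrals, product integrals, and reciprocals of functions bounded away from zero are Lipschitz in $\vn{\cdot}$ on bounded sets. Hence \eqref{var} gives $\vn{Q_{\eta_n}}=O_p(1)$ and
\[
\vn{Q_{\eta_n}-Q_{\eo}}+\vn{\Lambda_{\eta_n}-\Lambda_{\eo}}=o_p(1).
\]
By this and \eqref{Delta}, $\|Z_{\eo}\|_\infty=O_p(n^{-1/2})$ and $\|Z_{\eta_n}-Z_{\eo}\|_\infty=o_p(n^{-1/2})$. Therefore
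\[
|\mathcal E(\eta_n)-\mathcal E(\eo)|\le2\vn{Q_{\eta_n}}\|Z_{\eta_n}-Z_{\eo}\|_\infty+2\vn{Q_{\eta_n}-Q_{\eo}}\|Z_{\eo}\|_\infty=o_p(n^{-1/2}).
\]
Lemma 3 now proves (iv.) and the equivalence in (iii.). The normal limit in (iii.) follows from (i.), whose conditions at $\eo$ are implied by \eqref{O}.

\medskip\noindent\emph{Step 4: a fixed regime.}
Let $\eta$ be as in (i.). The process $F_\eta$ has mean $H_\eta$, and its variation norm is bounded by the square integrable variable $K(1+W_\eta)$. So $\{F_\eta(v):v\le t\}$ is a Donsker class. Uniformly in $i$, Taylor expansion gives
\[
\hat W_{\eta i}-W_{\eta i}=-W_{\eta i}\{A_i-\pi_1(X_i;\theta^*)\}\tilde X_i^T(\hat\theta-\theta^*)+o_p(n^{-1/2})W_{\eta i}\xi_i .
\]
Since $EW_\eta\xi<\infty$, it follows that, uniformly on $[0,t]$,
\begin{align*}
\hat\Delta_\eta={}&(\Pn-P)F_\eta-E\big[W_\eta R\{A-\pi_1(X;\theta^*)\}\tilde X^T\big](\hat\theta-\theta^*)\\
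&+\Pn\big[(1-W_\eta)(\hat m-m)\{\cdot,g_\eta(X),X\}\big]+o_p(n^{-1/2}).
\end{align*}
The term in $\hat\theta$ is absent if $\pi_a$ is known.

In the third term, $\Pn$ may be replaced by $P$. Indeed, $\sqrt n(\hat m-m)$ is asymptotically tight. For every $\epsilon>0$ it therefore lies, with probability eventually at least $1-\epsilon$, within $\epsilon$ of one of finitely many fixed functions. These can be chosen among its realizations, and so with bounded variation in $v$ uniformly in $(a,x)$. The law of large numbers holds for each of them uniformly in $v$, and $\Pn|1-W_\eta|=O_p(1)$.

Thus $\sqrt n\hat\Delta_\eta$ is, up to $o_p(1)$, a continuous linear function of an empirical process indexed by a Donsker class. It converges to a centered Gaussian process. The map from $\hat H_\eta$ to $\hat S(\cdot\,;\eta)$ is Hadamard differentiable on sets of bounded variation with denominator bounded below \citep[Section 3.9]{VW}. The delta method proves (i.). \qed

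\subsection{Proof of Theorem 2}

The two integrals that make up the estimated residual $\hat R$ each lie in $[0,1/c_1]$. For the second this follows from $\int_0^t\{\hat S_T(t)/\hat S_T(v)\}\,d\hat\Lambda_T(v)\le1$. Hence $|\hat R|\le1/c_1$.

Fix a fold and condition on the others. Apply Lemma 2 to this fold with the weights $\hat w_a$, the residual $\hat R$, $m=\hat S_T(t|a,x)$ and $h=S_T(t|a,x)$, all constant in $v$. The constants in the lemma do not depend on these functions. Condition C3 says that $\sqrt n\,\mathcal B(\epsilon/\sqrt n)\to^p0$ for every $\epsilon>0$. The penalty computed on one fold is at most a constant multiple of $\hk$.

Summing over folds, Lemma 2(a) gives $\sup_\eta|\Pn\hat\varphi_\eta-S^*(t;\eta)|/\hk(\eta)=O_p(n^{-1/2})$. Truncation can only reduce this error, and along stable sequences it is inactive with probability tending to one. Lemma 2(b) then gives the first part of \eqref{L2}. By C2 and the conditional Markov inequality, $\Pn|\hat U_{\eo}-U_{\eo}|=o_p(1)$. With \eqref{O} and \eqref{ui}, this gives the remaining parts of \eqref{L1} and \eqref{L2}. Lemma 3 proves (iii.), and reduces (i.) to the study of $\Pn\hat\varphi_{\eo}$.

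For each fold, $P\hat w_{\eo}\le P\hat U_{\eo}=O_p(1)$. For every $\epsilon>0$,
\[
\sqrt n\,|P\hat\varphi_{\eo}-\Vo|\le\sqrt n\,\mathcal B(\epsilon/\sqrt n)+\epsilon\,P\hat w_{\eo}.
\]
So this bias is $o_p(n^{-1/2})$. By C2 and the conditional Chebyshev inequality, $\Pn\hat\varphi_{\eo}=\Pn\varphi_{\eo}+o_p(n^{-1/2})$. The variance $\sigma^2$ is finite by \eqref{O}, and (i.) follows from the central limit theorem.

Finally, Lemma 3 gives
\[
\Pn(\hat\varphi_{\hat\eta}-\hat\varphi_{\eo})^2\le K\,\Pn\{(\hat U_{\hat\eta}+\hat U_{\eo})I_{D(\hat\eta)}\}=o_p(1),
\]
and C2 gives $\Pn(\hat\varphi_{\eo}-\varphi_{\eo})^2=o_p(1)$. The law of large numbers proves (ii.). \qed

\subsection{Proof of Theorem 3}

For $\hat S_I$ with a known propensity score, no nuisance parameter is estimated. The constants in Lemma 2(a) and in Step 2 above are uniform over $\mathcal P_\psi$, and $E\hk(\eo)\le4\psi(2)+2$. The first part of Lemma 3 therefore holds uniformly, which proves the upper bound in (i.).

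For the lower bounds we hide a treatment benefit along one path of a tree. The second moment calculation over random paths is in the manner of \citet{Arias}.

\medskip\noindent\emph{Step 1: configurations.}
To a closed interval $[l,l']\subset[0,1]$ and a number $b>1$ attach the covariate value
\[
x([l,l'],b)=\big(l+l',\,-ll',\,-\log(b-1),\,0,\dots,0\big)^T .
\]
At this point $\pi_1=1/b$. For $s\in[0,1]$, the linear regime $g^s(x)=I(-s^2+sx_1+x_2\ge0)$ treats this point if and only if $(s-l)(l'-s)\ge0$, that is, $s\in[l,l']$.

We use laws supported on such points. Given $X$, each $T^*(a)$ is uniform on $(t,2t)$ with probability $S_T(t|a,X)$, and uniform on $(0,t)$ otherwise. We always take $S_T(t|0,x)=1/2$ and $S_T(t|1,x)\in[1/4,3/4]\setminus\{1/2\}$. We may suppose that $T$ is observed, since this only helps the estimator.

A \emph{configuration} is such a law with finitely many atoms, together with a closed interval $\mathcal I$ of positive length, such that for every $s\in\mathcal I$ the regime $g^s$ treats exactly the atoms with $S_T(t|1,x)>1/2$. In a configuration, $\Vo=E\max_aS_T(t|a,X)$ and \eqref{U} holds. The initial configuration has $\mathcal I=[0,1]$ and puts all its mass on the \emph{base atom} $x([0,1],2)$, where $S_T(t|1,x)=3/4$.

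\medskip\noindent\emph{Step 2: extending a configuration.}
Let $0<u\le1$ and $5\le j_0\le j_1$, where $j_0$ exceeds all levels used before. Recall that $b_j=\exp(2^j)$. We build a tree of closed intervals of positive length with root $\mathcal I$. For $j=j_0,\dots,j_1$, each interval of the preceding generation receives $\lfloor b_j^{1/4}\rfloor$ disjoint subintervals, which form level $j$. We also reserve one subinterval $\mathcal I_0$ of $\mathcal I$ that is disjoint from level $j_0$. Put
\[
\Gamma=\sum_{j=j_0}^{j_1}\frac{2^j}{\psi(b_j)},\qquad q_j=\frac{u\,2^j}{\Gamma\,b_j\,\psi(b_j)^2},\qquad \tau_j=b_j\psi(b_j)\Big(\frac{\Gamma}{176\,un}\Big)^{1/2},
\]
and suppose that $n$ is so large that every $\tau_j\le1/4$.

For each interval $\mathcal I'$ of level $j$, move mass $q_j$ from the base atom to $x(\mathcal I',b_j)$. Level $j$ has at most $b_j^{1/2}$ intervals and $q_j\le1/b_j$. Its total mass is thus at most $b_j^{-1/2}$, and these bounds sum to less than $1/2$ over $j\ge5$.

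Under the law $P_0$, all new atoms of level $j$ have $S_T(t|1,x)=1/2-\tau_j$. For a path $\gamma$ from the root to a leaf, the law $P_\gamma$ changes this value to $1/2+\tau_j$ at the new atoms on $\gamma$. Then $P_0$ is a configuration with interval $\mathcal I_0$, and $P_\gamma$ is a configuration whose interval is the leaf of $\gamma$.

The treated new atoms add $\sum_jq_jb_j\psi(b_j)=u$ to $E\{\psi(1/\po)/\po\}$. The base atom and all untreated atoms have $\po\ge1/2$, and together contribute at most $2\psi(2)$. The optimal values satisfy
\begin{equation}\label{gap}
\Vo(P_\gamma)-\Vo(P_0)=\sum_jq_j\tau_j=\Big(\frac{u\Gamma}{176\,n}\Big)^{1/2}.
\end{equation}

For one observation, $dP_\gamma/dP_0-1$ is a sum of centered terms, one for each new atom on $\gamma$. Terms belonging to different atoms have disjoint supports. A term of level $j$ has second moment
\[
\chi_j=\frac{q_j}{b_j}\cdot\frac{4\tau_j^2}{1/4-\tau_j^2}\le\frac{22\,q_j\tau_j^2}{b_j}=\frac{2^j}{8n}.
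\]
If two paths share exactly the levels $j_0,\dots,j$, the inner product of their $n$-sample likelihood ratios is $(1+\sum_{i=j_0}^j\chi_i)^n\le\prod_{i=j_0}^jb_i^{1/8}$. If they share no level, it is one. Two independent uniform paths agree through level $j$ with probability at most $\prod_{i=j_0}^j2b_i^{-1/4}$. Hence the uniform mixture $\bar P$ of the laws $P_\gamma^n$ satisfies
\[
\chi^2(\bar P,P_0^n)\le\sum_{j=j_0}^{j_1}\prod_{i=j_0}^j2b_i^{-1/8}\le\sum_{l\ge1}(2e^{-4})^l<0.04 .
\]
The total variation distance between $\bar P$ and $P_0^n$ is therefore at most $0.1$. By \eqref{gap}, for every estimator one of the configurations $P_0$, $P_\gamma$ satisfies
\begin{equation}\label{lecam}
P\Big\{|\tilde V_n-\Vo|\ge\frac12\Big(\frac{u\Gamma}{176\,n}\Big)^{1/2}\Big\}\ge0.45 .
\end{equation}

\medskip\noindent\emph{Step 3: the lower bound in (i.).}
Extend the initial configuration once, with $u=1$ and $j_0=5$. Let $j_1$ be the largest integer with $b_{j_1}^{k+1}\le n^{1/4}$. For large $n$ we have $j_1\ge5$, $\Gamma\le\log n$ and $\tau_j\le n^{-1/4}(\log n)^{1/2}\le1/4$. All the resulting laws belong to $\mathcal P_\psi$.

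By \eqref{condense} and $\Gamma\ge32/\psi(b_5)$,
\[
J(b_{j_1+1})\le32+\Gamma\le\{\psi(b_5)+1\}\Gamma .
\]
The function $y\mapsto J(e^y)$ is concave and vanishes at zero, and $b_{j_1+1}>n^{1/(4k+4)}$. Hence $J(b_{j_1+1})\ge J(n)/(4k+4)$. So $\Gamma$ is at least a constant multiple of $J(n)$, and \eqref{lecam} proves (i.).

\medskip\noindent\emph{Step 4: a single law.}
Let $J(\infty)=\infty$, so that $\sum_j2^j/\psi(b_j)=\infty$ by \eqref{condense}. Fix the estimators $\tilde V_n$. Start from the initial configuration and $n_0=1$. At stage $l=1,2,\dots$, put $u=2^{-l}$ and make the following choices in order.
\begin{enumerate}
\item Choose $j_0\ge5$ above all earlier levels, with $\sum_{j\ge j_0}b_j^{-1/2}\le1/(10n_{l-1})$.
\item Choose $j_1$ so that $u\Gamma\ge176(2l+2)^2$.
\item Choose $n_l>n_{l-1}$ so that every $\tau_j\le1/4$ when $n=n_l$.
\item Extend the current configuration, and keep an extension $P^{(l)}$ that satisfies \eqref{lecam} with $n=n_l$.
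\end{enumerate}

Let $P^{(\infty)}$ be the limiting law. The closed intervals of the successive configurations are nested, so they have a common point $s$. The regime $g^s$ treats exactly the atoms of $P^{(\infty)}$ at which treatment helps, and so it is optimal. Each of the countably many atoms has a nonzero treatment effect, which gives \eqref{U}. The overlap moment is at most $2\psi(2)+\sum_l2^{-l}$. Also $E\|X\|^2<\infty$, because $\sum_j4^jb_j^{-1/2}<\infty$. Thus $P^{(\infty)}\in\mathcal P_\psi$.

The law $P^{(\infty)}$ is obtained from $P^{(l)}$ by moving mass at most $1/(10n_l)$. Their optimal values differ by at most this amount, and their $n_l$-fold products differ by at most $0.1$ in total variation. Hence \eqref{lecam} gives
\[
P^{(\infty)}\big(\sqrt{n_l}\,|\tilde V_{n_l}-\Vo|\ge l\big)\ge0.35\qquad\text{for every }l .
\]
This proves (ii.). \qed

\end{document}
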